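\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,stmaryrd,bm,geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\intent}[1]{\llbracket #1\rrbracket}
\newcommand{\Fca}{\mathcal{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hi}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\gri}{{\bm{i}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inc}{\operatorname{Inc}}
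\newcommand{\dec}{\operatorname{dec}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{A short proof of an exponential inequality for Hilbert-valued
$U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Giraudo's exponential inequality for degenerate
Hilbert-valued $U$-statistics with varying kernels. All the partial sums
are written as conditional expectations of a single Rademacher chaos, and
the result then follows from the inequalities of Khintchine and Doob. The
bound obtained is stronger than the original one: its constants are
explicit and the weight in the tail integral disappears. We apply the
argument to weighted sums and to Banach spaces of type $r$.
\end{abstract}

\section{An exponential inequality with explicit constants}

\subsection{Definitions and earlier work}

Let $\pr{\xi_j}_{j\geq 1}$ be i.i.d.\ random variables with law $\mu$ on a
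measurable space $\pr{S,\mathcal S}$, and let $\Hi$ be a separable Hilbert
space, which we may regard as real. For $n\geq m\geq 1$, denote by
$\inc^m_n$ the set of $m$-tuples of integers $\gri=\pr{i_1,\dots,i_m}$ with
$1\leq i_1<\dots<i_m\leq n$. To measurable kernels
$h_\gri\colon S^m\to\Hi$ one associates the $U$-statistic
\begin{equation*}
 U_n=\sum_{\gri\in\inc^m_n}h_\gri\pr{\xi_\gri},\qquad
 \xi_\gri=\pr{\xi_{i_1},\dots,\xi_{i_m}},
\end{equation*}
and its decoupled square function
\begin{equation*}
 Q_N=\Bigl(\sum_{\gri\in\inc^m_N}
 \norm{h_\gri\pr{\xi_\gri^{\dec}}}_{\Hi}^2\Bigr)^{1/2},\qquad
 \xi_\gri^{\dec}=\pr{\xi^{(1)}_{i_1},\dots,\xi^{(m)}_{i_m}},
\end{equation*}
built from $m$ independent copies $(\xi^{(\ell)}_j)_{j\geq 1}$ of the data.
We write $\intent{1,m}=\ens{1,\dots,m}$, $s_+=\max\ens{s,0}$, and
$\norm{W}_p=\pr{\E{\norm{W}^p}}^{1/p}$ for a random vector $W$.

Exponential bounds for degenerate $U$-statistics with bounded kernels can
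be found in \citet{AG93}, \citet{GLZ00} and \citet{Ada06}. \citet{Gir21}
treats a fixed real kernel which need not be bounded. \citet{Gir24} allows
varying Hilbert-valued kernels, and controls the tail of
$\max_{n\leq N}\norm{U_n}_{\Hi}$ by an exponential term and the tail of
$Q_N$. This last result is the subject of the present note.

The only proof of it that we know is the original one. It relies on the
decoupling theorem for tail probabilities of \citet{dlPMS95}, a martingale
inequality of \citet{FGL15}, the dimension reduction for Hilbert-valued
martingales going back to \citet{KS91}, and a lemma on the convex order.
These are combined in an induction on $m$, each step of which changes the
Hilbert space and requires the estimation of a double integral. The proof
below uses none of these results and does not iterate tail bounds. Besides
the inequalities of Jensen and Minkowski, it needs only Doob's maximal
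inequality and Khintchine's inequality. The required form of the latter is
proved in the appendix.

The devices we use are classical. Decoupling by means of a conditional
expectation appears in \citet{dlP92} and \citet{dlPMSS94}; see also
\citet[Chapter~3]{dlPG99}. Letting a random sign choose between an
observation and an independent copy of it is a known way to symmetrize
degenerate $U$-statistics; see \citet{She94} and
\citet[Theorem~5.2]{SCK19}. The reduction of exponential bounds to a
Rademacher chaos is used in \citet{AG93}. A recent argument close to ours
is that of \citet[Lemmas~2.3 and~2.4]{RS26}, who bound moments for a fixed
real symmetric kernel by a random partition of the indices, symmetrization
and Bonami's inequality. What we add is the remark that one identity,
\eqref{eq:representation} below, gives at once the decoupling, the
symmetrization and the martingale structure, and that after it the kernels
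can be truncated with no need to preserve their degeneracy.

\subsection{The inequality for degenerate $U$-statistics}

\begin{Definition}
A kernel $h\colon S^m\to\Hi$ is degenerate if it is integrable with respect
to $\mu^{\otimes m}$ and, for every $\ell\in\intent{1,m}$,
\begin{equation}\label{eq:degenerate}
 \int_S h\pr{s_1,\dots,s_m}\,\mu\pr{ds_\ell}=0
 \quad\mbox{for almost every }\pr{s_k}_{k\neq\ell}.
\end{equation}
\end{Definition}

By Fubini's theorem, this is the condition
$\E{h\pr{\xi_1,\dots,\xi_m}\mid\xi_k,\ k\in\intent{1,m}\setminus\ens{\ell}}=0$
of \citet{Gir24}.

\begin{Theorem}\label{thm:main}
Let $N\geq m\geq 1$ and $C_m=\pr{2e\pr{2m}^m}^{-1}$. If the kernels
$h_\gri$ are degenerate, then for all $x\geq y>0$,
\begin{equation}\label{eq:main}
 \PP\pr{\max_{m\leq n\leq N}\norm{U_n}_{\Hi}>x}
 \leq\exp\pr{-\pr{\frac xy}^{\frac 2m}}
 +\frac{y}{ex}\int_1^\infty\PP\pr{Q_N>C_myu}du.
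\end{equation}
In particular, with $A_m=e$ and $B_m=1/e$, for all $x,y>0$,
\begin{multline}\label{eq:Giraudo}
 \PP\pr{\max_{m\leq n\leq N}\norm{U_n}_{\Hi}>x}
 \leq A_m\exp\pr{-\pr{\frac xy}^{\frac 2m}}\\
 +B_m\int_1^\infty u\pr{1+\log u}^{\frac{m(m+1)}2-1}\PP\pr{Q_N>C_myu}du.
\end{multline}
\end{Theorem}

Inequality \eqref{eq:Giraudo}, with unspecified constants, is Theorem~1.2
of \citet{Gir24}. For $x\geq y$ it follows from \eqref{eq:main}, because
the weight in the integral is at least $1$. For $x<y$ it is trivial,
because its exponential term exceeds $1$.

Since $Q_N\leq\sum_\gri\lVert h_\gri(\xi_\gri^{\dec})\rVert_{\Hi}$, the
integral in \eqref{eq:main} is finite for all integrable kernels. The one
in \eqref{eq:Giraudo} is infinite unless the kernels are square integrable.

\section{Applications}

The two results of this section play no role in the proof of
Theorem~\ref{thm:main}.

\subsection{Weighted sums}

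When all the kernels are linear images of a single one, the square function
can be replaced by the norm of that kernel.

\begin{Corollary}\label{cor:weighted}
Let $h\colon S^m\to\Hi$ be degenerate and
$H=\norm{h\pr{\xi_1,\dots,\xi_m}}_{\Hi}$. Let $T_\gri$,
$\gri\in\inc^m_N$, be bounded linear operators on $\Hi$, not all zero, and
put $\sigma=(\sum_\gri\norm{T_\gri}^2)^{1/2}$. Then for all $x\geq y>0$,
\begin{multline*}
 \PP\Bigl(\max_{m\leq n\leq N}\Bigl\lVert\sum_{\gri\in\inc^m_n}
 T_\gri h\pr{\xi_\gri}\Bigr\rVert_{\Hi}>\sigma x\Bigr)\\
 \leq\exp\pr{-\pr{\frac xy}^{\frac 2m}}
 +\frac{y}{ex}\int_1^\infty u\,\PP\pr{H>C_myu}du.
\end{multline*}
\end{Corollary}

Compared with the fully degenerate case of Corollary~2.5 of \citet{Gir24},
this bound includes the running maximum and has no logarithmic factor. An
index free kernel corresponds to $T_\gri=\mathrm{Id}$ and
$\sigma^2=\binom Nm$.

\subsection{Banach-valued kernels}

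A Banach space $\B$ has type $r\in(1,2]$ with constant $L$ if
\begin{equation}\label{eq:type}
 \Bigl\lVert\sum_j\eps_ja_j\Bigr\rVert_2
 \leq L\Bigl(\sum_j\norm{a_j}_{\B}^r\Bigr)^{1/r}
\end{equation}
for every finite family $\pr{a_j}$ in $\B$, where the $\eps_j$ are
independent uniform signs.

\begin{Corollary}\label{cor:Banach}
Let $\B$ be a separable Banach space of type $r$ with constant $L$. Then
\eqref{eq:main} holds for degenerate $\B$-valued kernels, with $Q_N$
replaced by
\begin{equation*}
 L^m\Bigl(\sum_{\gri\in\inc^m_N}
 \norm{h_\gri\pr{\xi_\gri^{\dec}}}_{\B}^r\Bigr)^{1/r}.
\end{equation*}
\end{Corollary}

As $r$-smooth spaces have type $r$, this covers the case set aside in
Section~1.1 of \citet{Gir24}, where the change of space in the induction is
an obstacle.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The idea is to hide each observation $\xi_j$ in at most one of the $m$
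copies of the data, chosen at random. Given the original sample, degeneracy
cancels every decoupled term, except those whose $m$ arguments are all
original observations. Thus $U_n$ is a conditional expectation of a
Rademacher chaos. We then split this chaos in two and apply a weak type
inequality to each part, as in Marcinkiewicz's interpolation argument.

\medskip\noindent\textbf{Step 1: a coupling.}
For $j\in\intent{1,N}$ and $\ell\in\intent{1,m}$, take $\zeta_j^{(\ell)}$
with law $\mu$, $\eps_j^{(\ell)}$ uniform on $\ens{-1,1}$ and $\tau_j$
uniform on $\intent{1,m}$, all these variables and the $\xi_j$ being
mutually independent. Set
\begin{equation*}
 \xi_j^{(\ell)}=
 \begin{cases}
  \xi_j&\mbox{if }\tau_j=\ell\mbox{ and }\eps_j^{(\ell)}=1,\\
  \zeta_j^{(\ell)}&\mbox{otherwise.}
 \end{cases}
\end{equation*}
Whatever the value of $\pr{\tau,\eps}$, each $\xi_j$ is used at most once,
so the $\xi_j^{(\ell)}$ are distinct members of the i.i.d.\ family
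$\pr{\xi,\zeta}$. Hence the array $(\xi_j^{(\ell)})_{j,\ell}$ is i.i.d.\
with law $\mu$, and it is independent of $\pr{\tau,\eps}$. Only the law of
$Q_N$ matters in \eqref{eq:main}, so we may define $\xi_\gri^{\dec}$ and
$Q_N$ from this array.

Put $\Fca_n=\sigma\pr{\xi_1,\dots,\xi_n}$,
$\eps_\gri=\eps_{i_1}^{(1)}\cdots\eps_{i_m}^{(m)}$ and
\begin{equation*}
 V=\pr{2m}^m\sum_{\gri\in\inc^m_N}\eps_\gri\,h_\gri\pr{\xi_\gri^{\dec}}.
\end{equation*}
We claim that
\begin{equation}\label{eq:representation}
 U_n=\E{V\mid\Fca_n},\qquad m\leq n\leq N.
\end{equation}
Fix $\gri$ and let $G_\gri$ be the event that $\tau_{i_\ell}=\ell$ and
$\eps_{i_\ell}^{(\ell)}=1$ for all $\ell\in\intent{1,m}$. It is independent
of the $\xi_j$ and, the $i_\ell$ being distinct, it has probability
$\pr{2m}^{-m}$. Now fix the value of $\pr{\tau,\eps}$. If $G_\gri$ occurs
and $i_m\leq n$, then
$\eps_\gri h_\gri(\xi_\gri^{\dec})=h_\gri\pr{\xi_\gri}$, which is
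$\Fca_n$-measurable. Otherwise, some argument of $h_\gri(\xi_\gri^{\dec})$
is either a $\zeta_j^{(\ell)}$ or a $\xi_j$ with $j>n$. This argument is
independent of the family formed by $\xi_1,\dots,\xi_n$ and the other
arguments, and integrating it out gives $0$ by \eqref{eq:degenerate}.
Therefore
\begin{equation*}
 \E{\eps_\gri\,h_\gri\pr{\xi_\gri^{\dec}}\mid\Fca_n,\tau,\eps}
 =\ind{G_\gri}\ind{\ens{i_m\leq n}}h_\gri\pr{\xi_\gri}.
\end{equation*}
Averaging over $\pr{\tau,\eps}$ and summing over $\gri$ proves
\eqref{eq:representation}.

\medskip\noindent\textbf{Step 2: truncation.}
The signs are independent of the array $(\xi_j^{(\ell)})$. Hence
Khintchine's inequality (Lemma~\ref{lem:Khintchine}) gives, for every
$q\geq 1$,
\begin{equation}\label{eq:conditional}
 \E{\norm{V}_{\Hi}^q\mid(\xi_j^{(\ell)})_{j,\ell}}
 \leq\pr{\pr{2m}^mq^{m/2}Q_N}^q.
\end{equation}
Let $p=\pr{x/y}^{2/m}\geq 1$, $t=C_my$ and $\theta=t/\max\ens{t,Q_N}$. The
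variable $\theta\in(0,1]$ is a function of the array, and it satisfies
$\theta Q_N\leq t$ and $\pr{1-\theta}Q_N=\pr{Q_N-t}_+$. Since
$\pr{2m}^mt=y/\pr{2e}$, inequality \eqref{eq:conditional} with $q=p$ and
with $q=1$ yields
\begin{align}
 \norm{\theta V}_p&\leq\pr{2m}^mp^{m/2}t=\frac{x}{2e},\label{eq:small}\\
 \norm{\pr{1-\theta}V}_1&\leq\pr{2m}^m\E{\pr{Q_N-t}_+}
 =\frac{y}{2e}\int_1^\infty\PP\pr{Q_N>tu}du.\label{eq:large}
\end{align}

\medskip\noindent\textbf{Step 3: Doob's inequality.}
If $q\geq 1$ and $\norm{W}_q<\infty$, then $\norm{\E{W\mid\Fca_n}}_{\Hi}^q$
is bounded by the nonnegative martingale $\E{\norm{W}_{\Hi}^q\mid\Fca_n}$.
By Doob's maximal inequality,
\begin{equation*}
 \PP\pr{\max_{m\leq n\leq N}\norm{\E{W\mid\Fca_n}}_{\Hi}>\frac x2}
 \leq\pr{\frac 2x\norm{W}_q}^q.
\end{equation*}
According to \eqref{eq:representation},
$U_n=\E{\theta V\mid\Fca_n}+\E{\pr{1-\theta}V\mid\Fca_n}$, so that
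\begin{equation*}
 \PP\pr{\max_{m\leq n\leq N}\norm{U_n}_{\Hi}>x}
 \leq\pr{\frac 2x\norm{\theta V}_p}^p+\frac 2x\norm{\pr{1-\theta}V}_1.
\end{equation*}
Inserting \eqref{eq:small} and \eqref{eq:large} gives \eqref{eq:main}.
\qed

\subsection{Proof of Corollary~\ref{cor:weighted}}

Apply Theorem~\ref{thm:main} to the degenerate kernels
$h_\gri=\sigma^{-1}T_\gri h$, and let $t=C_my$. Here $Q_N^2$ is at most a
convex combination of the variables
$\lVert h(\xi_\gri^{\dec})\rVert_{\Hi}^2$, each distributed as $H^2$.
Jensen's inequality gives $\E{(Q_N^2-t^2)_+}\leq\E{(H^2-t^2)_+}$. As
$\E{(Y^2-t^2)_+}=2t^2\int_1^\infty u\,\PP\pr{Y>tu}du$ for every $Y\geq 0$,
we conclude that
\begin{equation*}
 \int_1^\infty\PP\pr{Q_N>tu}du\leq\int_1^\infty u\,\PP\pr{Q_N>tu}du
 \leq\int_1^\infty u\,\PP\pr{H>tu}du,
\end{equation*}
which is the required bound. \qed

\subsection{Proof of Corollary~\ref{cor:Banach}}

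The inner product enters the proof of Theorem~\ref{thm:main} only through
Lemma~\ref{lem:Khintchine}. It is therefore enough to show that
$Z=\sum_{\gri\in\intent{1,N}^m}\eps_\gri a_\gri$, with $a_\gri\in\B$,
satisfies
\begin{equation}\label{eq:chaos_Banach}
 \norm{Z}_q\leq q^{m/2}L^m
 \Bigl(\sum_\gri\norm{a_\gri}_{\B}^r\Bigr)^{1/r},\qquad q\geq 1.
\end{equation}
Write $Z=\sum_j\eps_j^{(m)}Z_j$, where the $Z_j$ are sums of the same form
in the first $m-1$ sequences of signs. Using \eqref{eq:type} conditionally
on these sequences, and then Minkowski's inequality, we get
\begin{equation*}
 \norm{Z}_2^r\leq L^r\Bigl\lVert\sum_j\norm{Z_j}_{\B}^r\Bigr\rVert_{2/r}
 \leq L^r\sum_j\norm{Z_j}_2^r.
\end{equation*}
By iteration, $\norm{Z}_2\leq L^m(\sum_\gri\norm{a_\gri}_{\B}^r)^{1/r}$,
which proves \eqref{eq:chaos_Banach} for $q\leq 2$. For $q>2$ we add the
Bonami--Borell inequality: a homogeneous Rademacher chaos $Z$ of order $m$
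with coefficients in a Banach space satisfies
$\norm{Z}_q\leq\pr{q-1}^{m/2}\norm{Z}_2$ \citep[Section~3.2]{dlPG99}. \qed

\appendix

\section{Khintchine's inequality for a decoupled chaos}

The following lemma and its proof are standard. We include them so that the
proof of Theorem~\ref{thm:main} is self-contained.

\begin{Lemma}\label{lem:Khintchine}
Let $\eps_j^{(\ell)}$ be independent uniform signs,
$\eps_\gri=\eps_{i_1}^{(1)}\cdots\eps_{i_m}^{(m)}$, and
$Z=\sum_{\gri\in\intent{1,N}^m}\eps_\gri a_\gri$ with $a_\gri\in\Hi$. Then
for every $q\geq 1$,
\begin{equation*}
 \norm{Z}_q^2\leq q^m\sum_\gri\norm{a_\gri}_{\Hi}^2.
\end{equation*}
\end{Lemma}

\begin{proof}
The $\eps_\gri$ are orthonormal, so
$\norm{Z}_2^2=\sum_\gri\norm{a_\gri}_{\Hi}^2$ and we may assume $q\geq 2$.

Suppose first that $\Hi=\R$ and $m=1$, and normalize so that
$\sum_ja_j^2=1$. From $s\leq e^{s-1}$ and $\cosh s\leq e^{s^2/2}$,
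\begin{equation*}
 \E{\pr{\abs{Z}/\sqrt q}^q}\leq e^{-q}\,\E{e^{\sqrt q\abs{Z}}}
 \leq 2e^{-q}\prod_j\cosh\pr{\sqrt q\,a_j}\leq 2e^{-q/2}\leq 1.
\end{equation*}

For $\Hi=\R$ and $m\geq 2$, write $Z=\sum_j\eps_j^{(m)}Z_j$, where the
$Z_j$ are sums of the same form in the first $m-1$ sequences of signs. The
case $m=1$, used conditionally on these sequences, and Minkowski's
inequality give
\begin{equation*}
 \norm{Z}_q^2\leq q\Bigl\lVert\sum_jZ_j^2\Bigr\rVert_{q/2}
 \leq q\sum_j\norm{Z_j}_q^2,
\end{equation*}
and the real case follows by iteration.

Finally, if $\pr{e_k}$ is an orthonormal basis of $\Hi$, then
\begin{equation*}
 \norm{Z}_q^2=\Bigl\lVert\sum_k\langle Z,e_k\rangle^2\Bigr\rVert_{q/2}
 \leq\sum_k\norm{\langle Z,e_k\rangle}_q^2
 \leq q^m\sum_k\sum_\gri\langle a_\gri,e_k\rangle^2
 =q^m\sum_\gri\norm{a_\gri}_{\Hi}^2.\qedhere
\end{equation*}
\end{proof}

\end{document}
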